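\documentclass[11pt]{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}
\usepackage[round]{natbib}

\newcommand{\A}{\mathbf{A}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\T}{\mathbf{T}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\f}{\mathbf{f}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\0}{\mathbf{0}}
\newcommand{\bSigma}{\boldsymbol{\Sigma}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\DeclareMathOperator{\tr}{tr}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}

\title{On Minibatch Deep CCA:\\An Elementary Proof and a Dimension-Free Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

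\maketitle

\begin{abstract}
We consider the error incurred in deep canonical correlation analysis when the covariance matrices are estimated from a minibatch. Wang, Arora, Livescu and Bilmes (2016) bound its expected spectral norm by means of the matrix Bernstein inequality. We give a short, self-contained proof of their theorem, with the original hypotheses and constants and in all dimensions. The proof replaces matrix concentration by the formula for the variance of an average. It yields a smaller bound that does not depend on the dimensions, avoids two unjustified steps in the original argument, and also applies when a single minibatch is used for all of the covariance estimates.
\end{abstract}

\section{Introduction}
\label{sec:intro}

When training data come in two views, useful features can be learned by asking that the features of one view be highly correlated with those of the other. Canonical correlation analysis (CCA, \citealp{Hotelling36}) does this with linear maps, and deep CCA (DCCA, \citealp{Andrew13}) with a pair of neural networks. The DCCA objective depends nonlinearly on covariance matrices of the whole training set, so its minibatch estimate is in general biased, and one would like to know how quickly the error decays with the minibatch size.

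\citet[Theorem~1]{Wang16} address this question for the matrix whose eigenvalues determine the objective. Their bound on its expected error is of order $\sqrt{\log(2d)/n}+\log(2d)/n$ for minibatch size $n$ and output dimension $d$. The argument treats each view separately, splits the error into a bias and a fluctuation, estimates matrix variances, and applies the matrix Bernstein inequality twice per view.

Our main contribution is a proof of the same theorem from first principles (Section~\ref{sec:analysis}). One identity writes the error, for both views at once, in terms of two averages of independent matrices, and we compute their variances in Frobenius norm. This costs no dimension factor, because covariances are built from rank-one matrices, whose Frobenius and spectral norms agree. Both tools are standard, and we give their sources in Section~\ref{sec:related}. Appendix~\ref{sec:rate}, which the main proof does not use, determines the worst-case error up to a factor of $1+\sqrt2$.

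\section{Minibatch estimation for DCCA}
\label{sec:setting}

In this section, we recall the setting and the bound of \citet[Appendix~A]{Wang16}.

\paragraph{Notation} The two networks are held fixed, and their outputs on the $N$ training pairs are $\f_i\in\bbR^{d_x}$ and $\g_i\in\bbR^{d_y}$, $i=1,\dots,N$. We write $\norm{\cdot}$ for the Euclidean or spectral norm and $\norm{\cdot}_F$ for the Frobenius norm, so that $\norm{\X}\le\norm{\X}_F$, $\norm{\X\Y}_F\le\norm{\X}\norm{\Y}_F$, and $\lVert\f\g^\top\rVert_F=\norm{\f}\norm{\g}$. The positive semidefinite order is denoted by $\succeq$. Logarithms are natural, and expectations are over the choice of minibatches.

\subsection{Batch and minibatch matrices}

Given regularization parameters $r_x,r_y\ge0$, the batch covariance matrices are\footnote{\citet{Wang16} print $1/n$ in front of these three sums. The intended factor is $1/N$, as in their DCCA objective and in their statement that the minibatch covariances are unbiased.}
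\begin{align*}
\bSigma_{xx}=\frac1N\sum_{i=1}^N\f_i\f_i^\top+r_x\I,\qquad
\bSigma_{yy}=\frac1N\sum_{i=1}^N\g_i\g_i^\top+r_y\I,\qquad
\bSigma_{xy}=\frac1N\sum_{i=1}^N\f_i\g_i^\top.
\end{align*}
Their minibatch estimates, based on random indices $a_k,b_k,c_k\in\{1,\dots,N\}$, are
\begin{align*}
\hat{\bSigma}_{xx}=\frac1n\sum_{k=1}^n\f_{a_k}\f_{a_k}^\top+r_x\I,\qquad
\hat{\bSigma}_{yy}=\frac1n\sum_{k=1}^n\g_{b_k}\g_{b_k}^\top+r_y\I,\qquad
\hat{\bSigma}_{xy}=\frac1n\sum_{k=1}^n\f_{c_k}\g_{c_k}^\top.
\end{align*}
Let
\begin{align*}
\A=\begin{bmatrix}\bSigma_{xx}&\0\\ \0&\bSigma_{yy}\end{bmatrix},\qquad
\B=\begin{bmatrix}\0&\bSigma_{xy}\\ \bSigma_{xy}^\top&\0\end{bmatrix},
\end{align*}
and form $\hat{\A}$ and $\hat{\B}$ in the same way from the estimates. The DCCA objective is the sum of the leading singular values of $\T=\bSigma_{xx}^{-1/2}\bSigma_{xy}\bSigma_{yy}^{-1/2}$, which are also the leading eigenvalues of $\A^{-1}\B$. The quantity to be bounded is $\bbE\,\lVert\hat{\A}^{-1}\hat{\B}-\A^{-1}\B\rVert$.

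\subsection{Assumptions and the original bound}

We keep the two assumptions of \citet{Wang16}, along with their labels.
\begin{itemize}
\item \textbf{A1}: The $3n$ indices $a_k,b_k,c_k$ are independent and uniform on $\{1,\dots,N\}$.
\item \textbf{A2}: There is a constant $B$ such that $\norm{\f_i}^2\le B$ and $\norm{\g_i}^2\le B$ for all $i$.
\end{itemize}
Under \textbf{A1} we have $\bbE\,\hat{\A}=\A$ and $\bbE\,\hat{\B}=\B$. If $\gamma_x,\gamma_y>0$ are lower bounds on the eigenvalues of $\hat{\bSigma}_{xx}$ and $\hat{\bSigma}_{yy}$, the original bound is $\max\{e_1,e_2\}$, where
\begin{gather}
e_1=\frac{B}{\gamma_x^2}\,h(2d_x)+\frac{1}{\gamma_x}\,h(d_x+d_y),\qquad
e_2=\frac{B}{\gamma_y^2}\,h(2d_y)+\frac{1}{\gamma_y}\,h(d_x+d_y),\label{e:original}\\
h(m)=\sqrt{\frac{2B^2\log m}{n}}+\frac{2B\log m}{3n}.\nonumber
\end{gather}

\section{Related work}
\label{sec:related}

We discuss earlier error bounds for CCA first, and then the work from which our tools come.

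\subsection{Error bounds for CCA}
\label{sec:related_cca}

The only earlier proof of the bound $\max\{e_1,e_2\}$ that we know of is that of \citet{Wang16}, which adapts an analysis of random-feature CCA by \citet[Theorem~4]{LopezPaz14}. Two of its steps are not justified as written. First, the norm of the error is the maximum of the norms of two blocks, and the expectation of this maximum is bounded by the maximum of the two expectations; in general that inequality goes the other way. Second, the matrix Bernstein inequality is applied to summands that all contain the random factor $\hat{\bSigma}_{xx}^{-1}$, and so need not be independent. Our proof uses neither step, and shows that the theorem is correct as stated.

Later analyses concern the whitened matrix $\T$. \citet{Arora17} use the matrix Bernstein inequality to control the empirical covariances in streaming CCA. \citet{Gao19} bound the error in $\T$ with high probability by combining concentration of the covariances, which is dimension-free for bounded data, with a perturbation bound for matrix square roots.

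\subsection{Second-moment arguments}
\label{sec:related_variance}

Lemma~\ref{lem:variance} below is the textbook variance computation for an average in a Hilbert space. \citet{Fukumizu07} use a computation of this kind, for empirical cross-covariance operators in Hilbert--Schmidt norm, to prove the consistency of kernel CCA. Factoring out the empirical inverse so as to leave centered averages, as in \eqref{e:identity} below, is a standard step in the analysis of regularized least squares \citep{SmaleZhou07}; see also \citet{DeVito05}. These works are the closest to ours in method. Shifting a bounded variable by the midpoint of its range is the usual proof of Popoviciu's variance inequality. In a similar spirit to this paper, \citet{Mourtada22} analyze ridge regression without matrix concentration. What we add is the observation that these elementary tools, applied to both views together, recover \eqref{e:original} with its constants.

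\section{Analysis of the minibatch error}
\label{sec:analysis}

The only probabilistic fact we need is the following.

\begin{lem}[Variance of an average]\label{lem:variance}
Let $\Z_1,\dots,\Z_n$ be i.i.d.\ random matrices with $\bbE\norm{\Z_1}_F^2\le R^2$, where $R\ge0$. Then
\begin{align*}
\bbE\norm{\frac1n\sum_{k=1}^n(\Z_k-\bbE\,\Z_k)}\le\frac{R}{\sqrt n}.
\end{align*}
\end{lem}

\begin{proof}
By the Cauchy--Schwarz inequality and $\norm{\cdot}\le\norm{\cdot}_F$, the square of the left-hand side is at most
\begin{align*}
\bbE\norm{\frac1n\sum_{k=1}^n(\Z_k-\bbE\,\Z_k)}_F^2
=\frac{\bbE\norm{\Z_1}_F^2-\norm{\bbE\,\Z_1}_F^2}{n}\le\frac{R^2}{n},
\end{align*}
where the cross terms vanish by independence.
\end{proof}

The outer inequality in the next statement is Theorem~1 of \citet{Wang16}.

\begin{thm}\label{thm:main}
Suppose that \textbf{\emph{A1}} and \textbf{\emph{A2}} hold, and that $\hat{\bSigma}_{xx}\succeq\gamma_x\I$ and $\hat{\bSigma}_{yy}\succeq\gamma_y\I$ almost surely for constants $\gamma_x,\gamma_y>0$. Let $\gamma=\min\{\gamma_x,\gamma_y\}$, and let $e_1,e_2$ be as in \eqref{e:original}. Then for all $n,d_x,d_y\ge1$,
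\begin{align}\label{e:main}
\bbE\norm{\hat{\A}^{-1}\hat{\B}-\A^{-1}\B}
\le\frac{1}{\sqrt n}\left(\frac{B}{\gamma}+\frac{B^2}{\sqrt2\,\gamma^2}\right)
\le\max\{e_1,e_2\}.
\end{align}
\end{thm}

\begin{proof}
Write $\M=\A^{-1}\B$. We have $\hat{\A}\succeq\gamma\I$, and hence $\A=\bbE\,\hat{\A}\succeq\gamma\I$, so both inverses have norm at most $1/\gamma$. Since $\A\M=\B$,
\begin{align}\label{e:identity}
\hat{\A}^{-1}\hat{\B}-\M=\hat{\A}^{-1}\left[(\hat{\B}-\B)-(\hat{\A}-\A)\M\right].
\end{align}

\paragraph{Bounding $\hat{\B}-\B$.} This matrix has zero diagonal blocks, and its other two blocks are $\hat{\bSigma}_{xy}-\bSigma_{xy}$ and its transpose. Lemma~\ref{lem:variance} with $\Z_k=\f_{c_k}\g_{c_k}^\top$ and $R=B$ therefore gives
\begin{align}\label{e:cross}
\bbE\,\lVert\hat{\B}-\B\rVert=\bbE\,\lVert\hat{\bSigma}_{xy}-\bSigma_{xy}\rVert\le\frac{B}{\sqrt n}.
\end{align}

\paragraph{Bounding $(\hat{\A}-\A)\M$.} Now take
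\begin{align*}
\Z_k=\left(\PP_k-\frac B2\,\I\right)\M,\qquad\text{where}\qquad
\PP_k=\begin{bmatrix}\f_{a_k}\f_{a_k}^\top&\0\\ \0&\g_{b_k}\g_{b_k}^\top\end{bmatrix}.
\end{align*}
Deterministic terms cancel on centering, so $(\hat{\A}-\A)\M=\frac1n\sum_k(\Z_k-\bbE\,\Z_k)$. By \textbf{A2} the eigenvalues of $\PP_k$ lie in $[0,B]$, so $\lVert\PP_k-\frac B2\I\rVert\le B/2$. Also by \textbf{A2} we have $\norm{\bSigma_{xy}}_F\le B$, so $\norm{\M}_F\le\norm{\B}_F/\gamma\le\sqrt2B/\gamma$. Thus $\norm{\Z_k}_F\le B^2/(\sqrt2\,\gamma)$, and Lemma~\ref{lem:variance} gives
\begin{align}\label{e:auto}
\bbE\,\lVert(\hat{\A}-\A)\M\rVert\le\frac{B^2}{\sqrt2\,\gamma\sqrt n}.
\end{align}

Combining \eqref{e:identity}, \eqref{e:cross} and \eqref{e:auto} by the triangle inequality proves the first inequality in \eqref{e:main}. For the second, $2\log2>1$ implies $h(m)\ge B/\sqrt n$ for all $m\ge2$, and so $\max\{e_1,e_2\}\ge(B/\gamma+B^2/\gamma^2)/\sqrt n$.
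\end{proof}

The proof uses less than \textbf{A1}. It needs only that the triples $(a_k,b_k,c_k)$ are i.i.d.\ and that each index is uniform; the three indices within a triple may be dependent. In particular, \eqref{e:main} holds when $a_k=b_k=c_k$, that is, when one minibatch drawn with replacement serves for all three covariance estimates. The three independent minibatches that \citet{Wang16} introduced for the sake of their analysis are thus not required.

\section{Conclusion}
\label{sec:conclusion}

We have derived the minibatch error bound of \citet{Wang16} from one matrix identity and the variance of an average. The logarithmic factors, the terms of order $1/n$, and the independence between the three covariance estimates can all be dropped. Like the original theorem, the result concerns the CCA matrix at fixed network weights. It does not by itself imply convergence of stochastic training, which would also require control of the gradients.

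\appendix

\section{Analysis of the worst-case rate}
\label{sec:rate}

A variation on the proof above removes the term in $1/\gamma^2$. This improves on \eqref{e:main} when $B>2\gamma$, and is optimal up to a constant among dimension-free bounds.

\begin{thm}\label{thm:rate}
Under the hypotheses of Theorem~\ref{thm:main},
\begin{align*}
\bbE\norm{\hat{\A}^{-1}\hat{\B}-\A^{-1}\B}\le(1+\sqrt2)\,\frac{B}{\gamma\sqrt n}.
\end{align*}
Conversely, for all $B,\gamma>0$, $n\ge1$ and $\epsilon\in(0,1)$, there is an instance satisfying these hypotheses whose expected error is at least $(1-\epsilon)B/(\gamma\sqrt n)$.
\end{thm}

\begin{proof}
We keep the notation $\M$ and $\PP_k$ from Section~\ref{sec:analysis}.

\paragraph{Bounding the error from above.} Take $\Z_k=\PP_k\M$, whose centered average is again $(\hat{\A}-\A)\M$. Since $\PP_k^2\preceq B\,\PP_k$ and $\bbE\,\PP_k\preceq\A$,
\begin{align*}
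\bbE\norm{\Z_k}_F^2\le B\tr(\M^\top\A\M)
=B\tr(\bSigma_{xy}^\top\bSigma_{xx}^{-1}\bSigma_{xy})+B\tr(\bSigma_{xy}\bSigma_{yy}^{-1}\bSigma_{xy}^\top).
\end{align*}
The matrix
\begin{align*}
\begin{bmatrix}\bSigma_{xx}&\bSigma_{xy}\\ \bSigma_{xy}^\top&\bSigma_{yy}-r_y\I\end{bmatrix}
=\frac1N\sum_{i=1}^N\begin{bmatrix}\f_i\\ \g_i\end{bmatrix}\begin{bmatrix}\f_i\\ \g_i\end{bmatrix}^\top
+\begin{bmatrix}r_x\I&\0\\ \0&\0\end{bmatrix}
\end{align*}
is positive semidefinite, and hence so is the Schur complement of its block $\bSigma_{xx}$. This gives $\tr(\bSigma_{xy}^\top\bSigma_{xx}^{-1}\bSigma_{xy})\le\tr(\bSigma_{yy}-r_y\I)\le B$, and the other trace is at most $B$ by symmetry. Lemma~\ref{lem:variance} now applies with $R=\sqrt2B$. Using its conclusion in place of \eqref{e:auto} proves the upper bound.

\paragraph{Bounding the error from below.} Let $d_x=d\ge2n^2/\epsilon$, $d_y=1$, and $r_x=r_y=\gamma_x=\gamma_y=\gamma$. Let the outputs be the $2d$ pairs $(\sqrt B\,\uu_j,\pm\sqrt B)$, where $\uu_1,\dots,\uu_d$ is the standard basis of $\bbR^d$. Then $\bSigma_{xy}=\0$, so $\M=\0$. With probability at least $1-\binom{2n}{2}/d\ge1-\epsilon$, the $2n$ vectors $\f_{a_k},\f_{c_k}$ lie on distinct coordinate axes. On this event the vector $\hat{\bSigma}_{xy}$ has length $B/\sqrt n$ and is orthogonal to every $\f_{a_k}$. The block $\hat{\bSigma}_{xx}^{-1}\hat{\bSigma}_{xy}=\hat{\bSigma}_{xy}/\gamma$ of the error then has norm $B/(\gamma\sqrt n)$.
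\end{proof}

\end{document}
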